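# SEEDED TOPOLOGICAL TRANSFORMS: COMPLETENESS AND CHIRALITY *from* LOGARITHMICALLY MANY SEED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directional transform, such as the persistent homology transform, describes a shape in $\mathbb R^n$ in a fixed pose. Circular topological transforms remove the pose with an equivariant frame of $n-1$ vectors, which does not exist for shapes with a rotational symmetry. Averaging over a random frame avoids this obstruction, but still handles $n-1$ directions jointly. We prove that $\lceil\log_2 n\rceil+3$ random *seed* directions are enough, and that one is enough for $n\le3$. From the seeds we build vectors and matrices by weighted averaging over the sphere, and we record expected products of traces and Pfaffians. For every equivariant, injective transform that is continuous in the direction and takes values in a metric space, these numbers determine every shape up to proper rigid motion. The shape need not be generic, and each number is Lipschitz in the transform. The bound concerns the seeds only: the descriptor has infinitely many coordinates, and its averages range over all directions. The proof rests on a structure theorem for arbitrary families of polynomials. Logarithmically many generic vectors generate a frame under the gradient maps, apart from a subspace on which the remaining freedom is a true symmetry.

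## 1 INTRODUCTION

A shape descriptor is $\mathrm{SE}(n)$-*complete* if it identifies exactly those shapes that differ by a translation and a rotation. In particular it must separate a chiral shape from its mirror image. The persistent homology transform (PHT) and the Euler characteristic transform (ECT) lose no information about an embedded simplicial complex (Turner et al., 2014; Ghrist et al., 2018; Curry et al., 2022). The difficulty is to discard the pose and nothing else.

**What a chosen frame costs.** Anonymous (2027) scan a transform along oriented circles placed by a frame of $n-1$ vectors. Their construction is complete and detects chirality in every dimension, provided that the frame can be chosen equivariantly. A single nontrivial rotational symmetry rules this out. Continuous choices of pose also face topological obstructions (Dym et al., 2024).

**What avoiding the choice costs.** The distribution of the ECT in one random direction determines a *generic* complex, and only up to reflection (Curry et al., 2022). For arbitrary shapes, the complete constructions known to us average over full frames, optimize over rotations, or use tensor features of unbounded order. For point clouds, the Weisfeiler–Leman test is complete on $(n-1)$-tuples of points (Delle Rose et al., 2023), and the tuple size there must grow linearly in $n$. This suggests asking how much of a frame has to be supplied before the shape supplies the rest. Appendix A discusses earlier work further.

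**Contributions.** Logarithmically many vectors suffice.

1. **Short frames.** For any family of polynomials on $\mathbb R^n$, close $\lceil\log_2n\rceil+3$ generic vectors under linear combinations and gradients. The polynomials are then determined by their second-order data along the resulting subspace (Theorem 4.4).
2. **Completeness without a frame.** This turns every admissible transform (Definition 2.1) into an $\mathrm{SE}(n)$-complete descriptor on its whole class of shapes, with Lipschitz coordinates (Theorem 4.6, Proposition 4.8).
3. **Few directions at a time.** Up to reflections, a Weisfeiler–Leman-type test with $\lceil\log_2n\rceil+6$ direction variables is complete for admissible transforms (Corollary 4.7).

Proofs are in Appendix B.

## 2 BACKGROUND AND PRELIMINARIES

Throughout, $n\ge2$ and $\sigma$ is the uniform probability measure on $S^{n-1}$. A *class of shapes* $\mathcal S$ is a collection of nonempty compact subsets of $\mathbb R^n$ that is closed under isometries. We translate each shape so that the center of its smallest enclosing ball is the origin. Only orthogonal maps then remain to be considered.

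**Definition 2.1.** A **directional transform** assigns to each $X\in\mathcal S$ a map $\Phi(X):S^{n-1}\to\mathcal T$. It is **admissible** if:

1. $\mathcal T$ is a metric space and each $\Phi(X)$ is continuous;
2. $\Phi(gX)(v)=\Phi(X)(g^{-1}v)$ for all $g\in O(n)$;
3. $\Phi$ is injective.

This is Definition 4.8 of Anonymous (2027), with a metric target in place of a Hausdorff one. The PHT, the ECT and the Betti curve transform are admissible on finite simplicial complexes (Ghrist et al., 2018; Curry et al., 2022).

**Moment polynomials.** For $t\in\mathcal T$ put $\psi_t=\min(1,\operatorname{dist}(\cdot,t))$. The **moment polynomials** of $X$ are

$$a_{t,\ell}(z)=\int\psi_t\big(\Phi(X)(v)\big)\,(v\cdot z)^\ell\,d\sigma(v),\qquad t\in\mathcal T,\ \ell\ge1. \tag{1}$$

The gradient $\nabla a_{t,\ell}(z)$ is a weighted average of the directions $v$. The Hessian $\nabla^2a_{t,\ell}(z)$ is a weighted average of the matrices $vv^\top$.

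**Closed subspaces.** Let $\mathbf a=(a_i)$ be any family of real polynomials on $\mathbb R^n$. A linear subspace $U$ is **closed** if $\nabla a_i(U)\subseteq U$ for all $i$. In that case each Hessian $\nabla^2a_i(u)$ with $u\in U$ preserves $U$. Being symmetric, it also preserves $U^\perp$.

**Definition 2.2.** A **word** in the **seeds** $x=(x_1,\dots,x_j)\in(\mathbb R^n)^j$ is an expression formed from $x_1,\dots,x_j$ by real linear combinations and the operations $\omega\mapsto\nabla a_i(\omega)$. The values of all words form the smallest closed subspace $U(x)$ containing the seeds. We put $W(x)=U(x)^\perp$. The tuple $x$ is **regular** if $\dim U(x)$ is as large as possible among $j$-tuples.

Words are polynomial in $x$. Hence the regular tuples form a nonempty Zariski-open set, on which $U(x)$ varies smoothly. Rescaling the seeds does not change $U(x)$, so almost every tuple of unit vectors is regular.

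## 3 FRAMES AND SINGLE SEEDS FALL SHORT

The first obstruction is well known.

**Proposition 3.1.** If $hX=X$ for some $h\in SO(n)\setminus\{1\}$, then no $SO(n)$-equivariant choice of $n-1$ orthonormal vectors exists on the orbit of $X$.

A symmetric shape can therefore have a frame only up to its symmetries. Words give a basis of $U(x)$, and Hessians restrict the choice of basis on $W(x)$. The danger is that the freedom they leave is larger than the symmetry group. With one seed this does happen.

**Proposition 3.2.** Let $a(z)=\operatorname{tr}z^3$ on the five-dimensional space of traceless symmetric $3\times3$ matrices, and let $x$ be one regular seed. There is an orthogonal map that fixes $U(x)$ pointwise and commutes with all Hessians $\nabla^2a(u)$, $u\in U(x)$, but does not preserve $a$.

We will show that logarithmically many seeds remove all such false symmetries.

## 4 SEEDED TOPOLOGICAL TRANSFORMS

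**Motivating example.** Let $a(z)=\frac12\langle Az,z\rangle$, where $A$ is symmetric with two eigenvalues. Then $U(x)$ is spanned by the projections of the seeds to the two eigenspaces. Its dimension is at most $2j$, so a few seeds do not generate a frame. Nothing is lost, however. Every orthogonal map of $W(x)$ that commutes with $A$ is a symmetry of $a$, and traces of powers of $A$ give the dimensions of the eigenspaces. Theorem 4.4 shows that, after logarithmically many seeds, growth can stop only in this harmless way.

In this section the number $j$ of seeds satisfies

$$j\ge\lceil\log_2n\rceil+3,\qquad\text{or}\qquad j=1\ \text{ and }\ n\le3. \tag{2}$$

**Definition 4.1.** A **matrix word** is a real linear combination of products of the identity, Hessians $\nabla^2a_i(\omega)$ and outer products $\omega\tilde\omega^\top$, where $\omega,\tilde\omega$ are words. A **trace feature** is $\operatorname{tr}B$ for a matrix word $B$. A **Pfaffian feature** is

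$$\operatorname{Pf}(B-B^\top)\quad(n\text{ even}),\qquad\operatorname{Pf}\begin{pmatrix}B-B^\top&\omega\\-\omega^\top&0\end{pmatrix}\quad(n\text{ odd}).$$

The skew matrix $\omega\tilde\omega^\top-\tilde\omega\omega^\top$ encodes the oriented great circle through two words, and the Pfaffian compares such orientations with that of $\mathbb R^n$. For $n=3$, Pfaffian features include the triple products of words.

**Definition 4.2.** The **seeded transform** $\mathfrak S(X,\Phi)$ is the list of all numbers

$$\mathbb E\,[F_1(x)\cdots F_q(x)].$$

Here $F_1,\dots,F_q$ are trace or Pfaffian features of the moment polynomials of $X$, and the seeds are independent with law $\sigma$.

### 4.1 Rotational Invariance and Reflection Detection

**Proposition 4.3.** Let $\Phi$ be admissible and $g\in O(n)$. Replacing $X$ by $gX$ multiplies a coordinate of $\mathfrak S(X,\Phi)$ with $p$ Pfaffian factors by $(\det g)^p$.

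Thus $\mathfrak S$ is rotation invariant, and its coordinates with $p$ odd are pseudoscalars. It remains to show that they do not all vanish on a chiral shape, and that nothing else is lost.

### 4.2 Short Frames

The next theorem makes no assumption on the degrees, number or symmetries of the polynomials.

**Theorem 4.4 (Short frames).** Assume (2). Let $\mathbf a,\mathbf a'$ be families of real polynomials on $\mathbb R^n$ with the same index set. Let $x$ be regular for $\mathbf a$ and $x'$ regular for $\mathbf a'$. Suppose that $g\in O(n)$ satisfies $gx=x'$, and that each $a'_i\circ g-a_i$ vanishes on $U(x)$ together with its first and second derivatives. Then $a_i'\circ g=a_i$ for all $i$.

**Corollary 4.5.** Assume (2) and let $x$ be regular. The orthogonal symmetries of $\mathbf a$ that fix the seeds are exactly the orthogonal maps that fix $U(x)$ pointwise and commute with all $\nabla^2a_i(u)$, $u\in U(x)$. They form a product $K(x)$ of orthogonal, unitary and compact symplectic groups.

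So the seeds determine a full frame up to the symmetries of $\mathbf a$, and only linear algebra is needed to find it.

The logarithm comes from a doubling argument. Third derivatives define a commutative product on $\mathbb R^n$. As long as they survive on $W(x)$ in an essential way, each new seed doubles the dimension of a certain space of multiplication operators. Once they vanish on $W(x)$, moving the seeds along $W(x)$ preserves the polynomials.

### 4.3 Completeness

**Theorem 4.6 (Completeness).** Assume (2), let $\Phi$ be admissible, and let $X,Y\in\mathcal S$ be centered.

1. $\mathfrak S(X,\Phi)=\mathfrak S(Y,\Phi)$ if and only if $Y=gX$ for some $g\in SO(n)$.
2. The coordinates without Pfaffian factors agree if and only if $Y=gX$ for some $g\in O(n)$.

Together with centering, part 1 is $\mathrm{SE}(n)$-completeness. Part 2 can be phrased as a Weisfeiler–Leman statement, in the manner of Geerts & Reutter (2022). Call an expression a **$k$-direction feature** if it is built from the functions $\psi_t(\Phi(X)(v_i))$ and $v_i\cdot v_l$ by linear combinations, products and integration of a variable, using only the variables $v_1,\dots,v_k$. Variables may be reused.

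**Corollary 4.7.** For admissible $\Phi$ and $k=\lceil\log_2n\rceil+6$, the $k$-direction features with no free variable determine every centered shape up to $O(n)$.

**Proposition 4.8 (Stability and finite scans).** Assume (2) and let $\Phi$ be admissible.

1. Each coordinate of $\mathfrak S$ is Lipschitz for the distance $\int\operatorname{dist}(\Phi(X)(v),\Phi(Y)(v))\,d\sigma(v)$.
2. Let finitely supported probability measures $\sigma_m$ converge weakly to $\sigma$, and use $\sigma_m$ both in (1) and for the seeds. If centered shapes $X,Y$ are not related by a rotation, then for all large $m$ one fixed coordinate separates every rotation of $X$ from every rotation of $Y$.

## 5 CONCLUSION

For admissible transforms, completeness and chirality do not require an equivariant frame. Logarithmically many random directions suffice, because the shape completes them to a frame up to its own symmetries. The bound is smaller than $n-1$ for all $n\ge8$, and in $\mathbb R^3$ one seed is enough.

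Two questions remain open. We do not know whether a constant number of seeds works in all dimensions; Proposition 3.2 shows only that Theorem 4.4 can fail with one. We also give no bound, uniform over shapes, on the number of coordinates or of directional evaluations needed for separation.

# APPENDIX

## A RELATED WORK

**Invariant directional transforms.**

1. Anonymous (2027) pose the problem studied here and solve it for shapes with an equivariant frame. Proposition 4.8(2) is the counterpart of their Theorem 4.11 without that hypothesis.
2. Curry et al. (2022) and Yang et al. (2026) use the distribution of single Euler curves, which is reflection invariant. Their completeness results are for generic complexes.
3. Paik (2023) applies equivariant networks on the sphere to the ECT, without a completeness theorem.
4. Von Rohrscheidt & Rieck (2025) obtain a metric on rotation classes by optimizing over $SO(n)$.

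**Frames and refinement.** Averaging over frames is due to Puny et al. (2022), with weighted versions in Dym et al. (2024). The closest construction to ours is that of Dym et al. (2026), who prove completeness for point clouds in $\mathbb R^3$ by growing a basis from one point with vector-valued messages. In high dimension, tuples of points cannot be short. Embedding the graphs of Cai et al. (1992) so that distances encode adjacency forces the tuple size to be linear in $n$. Corollary 4.7 avoids this bound because its variables range over all directions.

**Invariant theory.** For linear groups, large generic stabilizers are known to be exceptional (Andreev et al., 1967). Theorem 4.4 has to produce the symmetries from local data. This is a real issue: algebras of polynomials closed under the Laplacian need not come from a group (Mendes & Radeschi, 2019), and isometries of orbit spaces need not lift (Mendes, 2020). Mendes & Radeschi (2020) study related operations in several vector variables.

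**Borrowed ideas.** Bounding a number of generators by doubling is familiar from Tarjan's group isomorphism test (Miller, 1978). The transport equation in Lemma B.3 is Kato's (1950). Recovering matrices from traces of words is classical (Procesi, 1976). To our knowledge, Lemma B.1 and Theorem 4.4 are new.

## B PROOFS

### B.1 Proofs in Sections 3 and 4.1

*Proof of Proposition 3.1.* Equivariance forces $h$ to fix the $n-1$ chosen vectors. Since $\det h=1$, this gives $h=1$. ∎

*Proof of Proposition 3.2.* After a conjugation, $x$ is diagonal. The gradient of $a$ at $z$ is three times the traceless part of $z^2$. So a regular $x$ generates exactly the traceless diagonal matrices, and $W(x)$ consists of the off-diagonal ones. For $u\in U(x)$ and $w\in W(x)$,

$$a(u+w)=\operatorname{tr}u^3+3\operatorname{tr}(uw^2)+6w_{12}w_{23}w_{13}.$$

The map $u+w\mapsto u-w$ has the required properties. ∎

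*Proof of Proposition 4.3.* The moment polynomials of $gX$ are $a_{t,\ell}\circ g^{-1}$. At the seeds $gx$, words are therefore multiplied by $g$ and matrix words are conjugated by $g$. Traces are unchanged and Pfaffians are multiplied by $\det g$. Finally, $gx$ has the same law as $x$. ∎

### B.2 The Doubling Lemma

All projections below are orthogonal.

**Lemma B.1.** Let $T$ be a symmetric trilinear form on $\mathbb R^n$, and define a product by $\langle u\circ v,w\rangle=T(u,v,w)$. Put $r=\lceil\log_2n\rceil+1$. For a dense set of tuples $(y_1,\dots,y_{r+1})$, the form $T$ vanishes on the orthogonal complement of the subalgebra that they generate.

*Proof.* Let $m(z)$ be the symmetric operator $v\mapsto z\circ v$. Let $U_l$ be the subalgebra generated by $y_1,\dots,y_l$, with $U_0=0$. Put $U=U_r$ and $W=U^\perp$. Let $Q$ be the projection onto $W$, and set

$$L(z)=Q\,m(z)\,Q.$$

For $u\in U$, the operator $m(u)$ preserves $U$, so it commutes with $Q$. Let $\mathcal C$ be the algebra generated by $Q$ and $L(U)$. It has unit $Q$ and is closed under transposition, so it is semisimple.

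*Step 1: a distinguished projection.* For a projection $P\in\mathcal C$, put

$$I(P)=\{c\in\mathcal C:\ PL(cw)P\in\mathcal C\text{ for all }w\in W\}.$$

This is a right ideal of $\mathcal C$. Let $E(P)$ be the projection onto the sum of the ranges of its elements. If $c_1,c_2,\dots$ is a basis of $I(P)$, then $E(P)$ is a polynomial without constant term in $\sum c_ic_i^\top$. Hence $E(P)\in I(P)$ and $I(P)=E(P)\mathcal C$.

If $P'\le P$, then $I(P)\subseteq I(P')$, so $E(P)\le E(P')$. The sequence

$$P_0=Q,\qquad P_{k+1}=Q-E(P_k)$$

is therefore decreasing. From now on $P$ denotes its limit. Since $I(P)=(Q-P)\mathcal C$, every $c\in\mathcal C$ satisfies

$$PL(cw)P\in\mathcal C\ \text{ for all }w\in W\quad\Longrightarrow\quad Pc=0. \tag{3}$$

Each construction above stops after a number of steps bounded in terms of $n$. So $P$, the subspaces $U_l$, and the ranks

$$e_l=\dim PL(U_l)$$

are semialgebraic functions of $y=(y_1,\dots,y_r)$. On a dense open set, $P$ and the $U_l$ are smooth and the $e_l$ are locally constant. Fix $y$ in this set.

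*Step 2: $P=0$.* Let $1\le l\le r$, $u_0,u_1\in U_{l-1}$ and $\lambda\in\mathbb R$. Put

$$u=u_0+u_1\circ y_l+\lambda y_l\in U_l,\qquad c=L(u_1)+\lambda Q\in\mathcal C.$$

We claim that

$$PL(u)=0\quad\Longrightarrow\quad Pc=0. \tag{4}$$

Suppose $PL(u)=0$, that is, $P\,m(u)=0$. Fix $w\in W$ and move $y_l$ to $y_l+sw$, keeping the other generators fixed. Since $e_l$ is locally constant, the kernels of the maps $u\mapsto P(s)m(u)$ on $U_l(s)$ form a smooth vector bundle. Choose a smooth curve $u(s)\in U_l(s)$ with

$$u(0)=u,\qquad P(s)\,m(u(s))=0.$$

The subalgebra $U_{l-1}$ does not move. So $U_l(s)$ also contains

$$u_0+u_1\circ(y_l+sw)+\lambda(y_l+sw)=u+s\,cw.$$

The difference $u(s)-u-s\,cw$ is a smooth section of the bundle $U_l(s)$ that vanishes at $s=0$. Its derivative there is therefore some $u'\in U_l$, and $\dot u=cw+u'$.

Differentiating $P(s)m(u(s))=0$ gives $\dot P\,m(u)+P\,m(\dot u)=0$. Multiply on the right by $P$ and use $m(u)P=(P\,m(u))^\top=0$. This yields $PL(\dot u)P=0$, so

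$$PL(cw)P=-PL(u')P\in\mathcal C.$$

As $w\in W$ was arbitrary, (3) proves (4).

By (4), the linear map $PL(u)\mapsto Pc$ is well defined on a subspace of $PL(U_l)$. Its kernel contains $PL(U_{l-1})$, and its image is $PL(U_{l-1})+\mathbb RP$. If $P\ne0$, it follows that

$$e_l\ge e_{l-1}+\max(1,e_{l-1}).$$

Then $e_r\ge2^{r-1}\ge n$. But $P\neq0$ implies $W\ne0$, so $e_r\le\dim U<n$. This contradiction shows that $P=0$.

*Step 3: the form of $T$ on $W$.* Write $\theta(w)=T(w,w,w)$. For $w\in W$ put $p=(P_k-P_{k+1})w$ and $q=P_{k+1}w$. Then

$$\theta(P_kw)-\theta(P_{k+1}w)=T(p,p,p)+3T(p,p,q)+3T(p,q,q).$$

The vector $p$ lies in the range of $E(P_k)$, so $P_kL(p)P_k\in\mathcal C$. Each term on the right is thus a multiple of $\langle\beta L(p)\alpha\,w,w\rangle$ with $\alpha,\beta\in\{P_k-P_{k+1},P_{k+1}\}$. Here $\beta L(p)\alpha$ lies in $\mathcal C$ and depends linearly on $w$. Since $P=0$, summing over $k$ gives

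$$\theta(w)=\sum_i\langle b_i,w\rangle\langle c_iw,w\rangle\qquad(w\in W), \tag{5}$$

where the $c_i$ are a basis of the symmetric elements of $\mathcal C$ and $b_i\in W$.

*Step 4: the last generator.* Let $U^+$ be the subalgebra generated by $U$ and $y_{r+1}$. It contains $z=Qy_{r+1}$, and hence $Z=\mathcal Cz$.

For $y_{r+1}$ outside finitely many proper subspaces, no nonzero central projection of $\mathcal C$ kills $z$. The annihilator of $Z$ is a two-sided ideal of the semisimple algebra $\mathcal C$, so it is then zero. In particular, the restrictions of the $c_i$ to $Z$ are linearly independent.

For $p,q\in Z$, polarizing (5) gives

$$3Q(p\circ q)=\sum_i\langle c_ip,q\rangle\,b_i+\sum_i\big(\langle b_i,p\rangle\,c_iq+\langle b_i,q\rangle\,c_ip\big).$$

The left side and the last sum lie in $U^+$. By linear independence, the coefficient vectors $(\langle c_ip,q\rangle)_i$ span their whole coordinate space as $p,q$ vary. Hence every $b_i$ lies in $U^+$. By (5), $\theta$ vanishes on $(U^+)^\perp\subseteq W$, and by polarization so does $T$. ∎

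### B.3 Proofs in Section 4.2

In the next two lemmas we assume (2), and $a$ denotes any member of the family $\mathbf a$.

**Lemma B.2.** If $x$ is regular and $u\in U(x)$, then the trilinear form $\nabla^3a(u)$ vanishes on $W(x)$.

*Proof.* Suppose first that $j\ge\lceil\log_2n\rceil+3$. Put $T=\nabla^3a(x_1)$. Differentiating $\nabla a$ twice along $U(x)$ shows that $U(x)$ is a subalgebra for the product defined by $T$.

Keep $x_1$ fixed and apply Lemma B.1 to $x_2,\dots,x_{r+2}$. There are tuples $\tilde x$ arbitrarily close to $x$, with $\tilde x_1=x_1$, for which $T$ vanishes on $W(\tilde x)$. Since $W$ is continuous at the regular tuple $x$, the form $\nabla^3a(x_1)$ vanishes on $W(x)$.

For $u\in U(x)$ near $x_1$, the tuple $(u,x_2,\dots,x_j)$ is regular. It generates a subspace of $U(x)$ of the same dimension, hence $U(x)$ itself. So $\nabla^3a(u)$ vanishes on $W(x)$ for all such $u$. This condition is polynomial in $u$, so it holds on all of $U(x)$.

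Now let $j=1$ and $n\le3$, and let $d$ be the dimension of $U(x)$ for regular $x$. If $d=n$ there is nothing to prove. Otherwise it suffices to show that $a$ is invariant under $u+w\mapsto u-w$. If $d=1$, then $\nabla a(z)$ is parallel to $z$ everywhere, so $a$ is $O(n)$-invariant.

The remaining case is $d=2$, $n=3$. The non-regular points of the plane $U(x)$ lie on finitely many lines through the origin. For regular $z\notin U(x)$, the line $U(x)\cap U(z)$ is closed, so it is one of these lines. By continuity there is a fixed unit vector $e$ such that $U(z)=\operatorname{span}(z,e)$ for all $z$ in some open set. There $\nabla a(z)\cdot(e\times z)=0$, and this polynomial identity then holds everywhere.

So each member of $\mathbf a$ is a polynomial in $z\cdot e$ and $|z|^2$. It follows that $U(x)=\operatorname{span}(x,e)$, and reflection in this plane preserves $a$. ∎

Let $x$ be regular and $\tau\in W(x)^j$. The derivative $d\omega(\tau)$ of a word is linear in $\omega$ and satisfies

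$$dx_i(\tau)=\tau_i,\qquad d\big(\nabla a(\omega)\big)(\tau)=\nabla^2a(\omega(x))\,d\omega(\tau). \tag{6}$$

By induction it lies in $W(x)$. Let $\Pi(x)$ be the projection onto $U(x)$, let $\dot\Pi$ be its derivative in the direction $\tau$, and put

$$A_\tau=\dot\Pi\,\Pi-\Pi\,\dot\Pi.$$

This operator is skew, is linear in $\tau$, and maps each of $U(x)$ and $W(x)$ into the other. Differentiating $\Pi\omega=\omega$ gives

$$A_\tau\,\omega(x)=d\omega(\tau). \tag{7}$$

So $A_\tau$ is determined by $\tau$, the values of the words, and the Hessians at points of $U(x)$ restricted to $W(x)$.

**Lemma B.3.** For regular $x$, $\tau\in W(x)^j$ and $u\in U(x)$, we have $a(\exp(A_\tau)u)=a(u)$.

*Proof.* For small $s$, solve

$$\dot x=(1-\Pi(x))R\tau,\qquad\dot R=A(s)R,\qquad x(0)=x,\quad R(0)=1.$$

Here $A(s)$ is the operator $A_{\dot x(s)}$ at the regular tuple $x(s)$, and matrices act on each entry of a tuple. Since $A(s)$ is skew, $R(s)$ is orthogonal.

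By (7), both $\omega(x(s))$ and $R(s)\omega(x)$ solve $\dot z=A(s)z$, and they agree at $s=0$. Hence

$$\omega(x(s))=R(s)\,\omega(x).$$

In particular, $R(s)$ maps $U(x)$ to $U(x(s))$ and $W(x)$ to $W(x(s))$, and $\dot x=R\tau$.

Write $u(s)=\omega(x(s))$. Its velocity lies in $W(x(s))$, while $\nabla a(u(s))$ lies in $U(x(s))$. So $a(u(s))$ is constant.

For $w,w'\in W(x)$ we also have

$$\frac d{ds}\nabla^2a(u)(Rw,Rw')=\nabla^3a(u)(\dot u,Rw,Rw')+\nabla^2a(u)(ARw,Rw')+\nabla^2a(u)(Rw,ARw').$$

The first term vanishes by Lemma B.2. The other two vanish because the Hessian does not couple $U(x(s))$ with $W(x(s))$.

Thus $R(s)$ intertwines both the words and the Hessians on $W$. By (6) and (7), $A(s)=R(s)A_\tau R(s)^{-1}$. Therefore $\dot R=RA_\tau$ and $R(s)=\exp(sA_\tau)$.

Every $u\in U(x)$ is the value of a word. So $a(\exp(sA_\tau)u)=a(u)$ for small $s$, and for all $s$ by analyticity. ∎

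*Proof of Theorem 4.4.* Replacing $a_i'$ by $a_i'\circ g$, we may assume $g=1$ and $x'=x$. The two families have the same gradients on $U(x)$, so their words agree at $x$ and generate the same subspace. They have the same Hessians on $U(x)$, so by (6) and (7) they give the same operators $A_\tau$. Applying Lemma B.3 to both families gives

$$a_i(\exp(A_\tau)u)=a_i(u)=a_i'(u)=a_i'(\exp(A_\tau)u).$$

Consider the map

$$U(x)\times W(x)\to\mathbb R^n,\qquad(u,w)\mapsto\exp(A_{(w,0,\dots,0)})\,u.$$

By (7), its differential at $(x_1,0)$ is $(\delta u,\delta w)\mapsto\delta u+\delta w$. Its image therefore contains an open set. The polynomials $a_i$ and $a_i'$ agree on that set, so they are equal. ∎

*Proof of Corollary 4.5.* A symmetry that fixes the seeds fixes all words and commutes with the Hessians at their values. The converse is Theorem 4.4 with $\mathbf a'=\mathbf a$ and $x'=x$.

Let $\mathcal H$ be the unital algebra generated by the Hessians $\nabla^2a_i(u)$, $u\in U(x)$, restricted to $W(x)$. It is closed under transposition. By Wedderburn's theorem there is an orthogonal decomposition

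$$W(x)=\bigoplus_\alpha(\mathbb F_\alpha^{\,p_\alpha})^{m_\alpha},\qquad\mathcal H=\bigoplus_\alpha M_{p_\alpha}(\mathbb F_\alpha),\qquad\mathbb F_\alpha\in\{\mathbb R,\mathbb C,\mathbb H\}, \tag{8}$$

in which transposition is conjugate transposition. The orthogonal maps commuting with $\mathcal H$ form the product of the groups $O(m_\alpha)$, $\mathrm U(m_\alpha)$ or $\mathrm{Sp}(m_\alpha)$, according to $\mathbb F_\alpha$. ∎

### B.4 Proofs in Section 4.3

*Proof of Theorem 4.6.* The "if" statements follow from Proposition 4.3. For the converses, write $f=\Phi(X)$ and $f'=\Phi(Y)$, and mark objects computed from $Y$ with a prime. Restrict $t$ in (1) to a countable dense subset of the compact set $f(S^{n-1})\cup f'(S^{n-1})$. The corresponding functions $\psi_t$ separate the points of this set. Regularity below refers to these countable families.

*Step 1: matching seeds.* List the features with rational coefficients, omitting Pfaffians for part 2. They are countably many bounded continuous functions on $(S^{n-1})^j$. Their joint moments are the same for $X$ and $Y$, so they have a common joint law $\nu$ on $\mathbb R^{\mathbb N}$.

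For either shape, the regular tuples form a $\sigma$-compact set of full measure. Its image in $\mathbb R^{\mathbb N}$ is therefore a Borel set of $\nu$-measure one, and the two images meet. So there are regular tuples $x$ for $X$ and $x'$ for $Y$ at which all listed features agree. By continuity, the same holds for real coefficients.

*Step 2: an orthogonal map.* Matrix words are closed under products and transposition, and $B=0$ exactly when $\operatorname{tr}B^\top B=0$. Hence $B(x)\mapsto B'(x')$ is a well-defined isomorphism of semisimple algebras that preserves transposition and trace.

Two representations of such an algebra with equal traces are isomorphic. The orthogonal factor in the polar decomposition of an invertible intertwiner is again an intertwiner. So some $g\in O(n)$ satisfies $gB(x)g^{-1}=B'(x')$ for all matrix words $B$.

Taking $B=x_1x_1^\top$ gives $gx_1=\pm x_1'$. Replace $g$ by $-g$ if necessary, so that the sign is positive. Taking $B=\omega x_1^\top$ then gives $g\,\omega(x)=\omega'(x')$ for every word $\omega$.

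Thus $gx=x'$, and $g$ intertwines gradients and Hessians on $U(x)$. The values on $U(x)$ agree by Euler's identity for homogeneous polynomials. Theorem 4.4 now gives $a'_{t,\ell}\circ g=a_{t,\ell}$ for all $t$ and $\ell$.

The functions $(v\cdot z)^\ell$ with $\ell\ge1$ span all polynomials on the sphere, because $|v|^2=1$. Hence $\psi_t\circ f'\circ g=\psi_t\circ f$ for all chosen $t$, and so $f'\circ g=f$. By equivariance and injectivity, $Y=gX$. This proves part 2.

*Step 3: orientation.* By Corollary 4.5, each element of $K(x)$ preserves the moment polynomials of $X$. By the last paragraph of Step 2, it preserves $X$. If one such element has determinant $-1$, we compose $g$ with it when necessary and obtain a rotation carrying $X$ to $Y$.

Otherwise, $p_\alpha$ is even in every real block of (8), since a reflection in $O(m_\alpha)$ acts with determinant $(-1)^{p_\alpha}$. Each summand of $\mathcal H$ then contains an invertible skew element: the standard symplectic matrix in the real case, and $i$ times the identity in the other cases. So $\mathcal H$ contains an invertible skew operator on $W(x)$, and $\dim W(x)$ is even.

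Outer products of words span $\operatorname{End}U(x)$. The values of matrix words at $x$ therefore form the algebra $\operatorname{End}U(x)\oplus\mathcal H$. If $n$ is even, so is $\dim U(x)$, and this algebra contains an invertible skew matrix. If $n$ is odd, it contains a skew matrix whose kernel is a line in $U(x)$. Bordering that matrix by a word spanning the line makes it invertible.

In both cases some Pfaffian feature $F$ has $F(x)\ne0$. Step 2 gives $F'(x')=(\det g)F(x)$, while Step 1 gives $F'(x')=F(x)$. Hence $\det g=1$. ∎

*Proof of Corollary 4.7.* Use $j=\lceil\log_2n\rceil+3$ variables for the seeds and three further variables $v,v',v''$. Represent a word by the function $\omega\cdot v$ and a matrix word by $v^\top Bv'$. The identity matrix, outer products and linear combinations are immediate. The remaining operations are

$$\begin{aligned}
\nabla a_{t,\ell}(\omega)\cdot v&=\ell\int\psi_t(f(v'))\,(\omega\cdot v')^{\ell-1}(v'\cdot v)\,d\sigma(v'),\\
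v^\top\nabla^2a_{t,\ell}(\omega)\,v'&=\ell(\ell-1)\int\psi_t(f(v''))\,(\omega\cdot v'')^{\ell-2}(v''\cdot v)(v''\cdot v')\,d\sigma(v''),\\
v^\top B\tilde Bv'&=n\int(v^\top Bv'')(v''^\top\tilde Bv')\,d\sigma(v''),\\
\operatorname{tr}B&=n^2\iint(v^\top Bv')(v\cdot v')\,d\sigma(v)\,d\sigma(v').
\end{aligned}$$

Permuting the three extra variables as needed, every coordinate without Pfaffian factors is a $(j+3)$-direction feature. Apply Theorem 4.6(2). ∎

*Proof of Proposition 4.8.* After integrating out the seeds, each coordinate is a fixed polynomial in finitely many tensors $\int\psi_t(f(v))\,v^{\otimes\ell}\,d\sigma(v)$. These have norm at most one and are $1$-Lipschitz for the stated distance. This proves part 1.

For part 2, choose a separating coordinate by Theorem 4.6. It is a polynomial in finitely many such tensors and in finitely many moments of the seed law. As $X$ or $Y$ is rotated, the integrands range over a compact set of continuous functions. On such a set the convergence $\sigma_m\to\sigma$ is uniform. The discretized coordinate therefore converges to its exact value uniformly over rotations, and the exact values for $X$ and $Y$ differ. ∎
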